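# Hybrid Limit Cycles from Stability under Changes of Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental graphical stability asks nearby solutions of a hybrid system to stay close in state and in timing. It involves no attraction and does not by itself produce a limit cycle. We ask what follows if it survives changes of clock, that is, state-dependent rescalings of the flow speed, which leave every orbit unchanged. The systems considered have a compact state space, complete solutions, a $C^1$ flow map, a continuous jump map, and transversal, nonconsecutive jumps.

Suppose the state space is connected, locally connected, and meets the jump set. We show that incremental graphical stability for all clocks $C^1$-close to the nominal one forces a globally asymptotically stable hybrid limit cycle with one jump per period. A local version holds at interior nonwandering points other than equilibria and covers differential equations. For $C^2$ data, it is a converse to the Andronov–Witt theorem. The class $C^1$ is sharp: the existence result fails if any modulus of continuity is imposed on the gradients of the clocks.

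## I. Introduction

### A. Motivation

Lou, Li, and Sanfelice [1] relate hybrid limit cycles to two ways of comparing solutions. Zhukovskii stability allows the flow time of a neighboring solution to be reparametrized freely. Incremental graphical stability ($\delta$S) allows only a small timing mismatch. In [1, Sec. V], the first notion yields the second when the reparametrizations stay near the identity, and the asymptotic version of $\delta$S is shown to *exclude* hybrid limit cycles.

The two notions respond differently to the perturbation
$$
\mathcal H_a:\qquad \dot x=f(x)/a(x)\quad x\in C,\qquad\qquad x^+=g(x)\quad x\in D, \tag{1}
$$
where $a$ is a positive function, called a *clock*. A clock changes neither the orbits, nor the Poincaré map, nor Zhukovskii stability. It can create or destroy $\delta$S. This suggests a question:

*Which hybrid systems are $\delta$S for some clock, and which are $\delta$S for every clock?*

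Under the hypotheses below, the first property is Zhukovskii stability, and the second forces a hybrid limit cycle. Since a clock cannot close an orbit, that cycle belongs to the unperturbed system.

### B. Related Work

The $\delta$S notion comes from [3], and a version for a single solution is studied in [4]. By the Andronov–Witt theorem [5], a periodic solution whose nontrivial multipliers lie in the open unit disc is Lyapunov stable. See [6] for asymptotic phase in the hybrid case. The multiplier condition does not depend on the clock, so it gives stability for every clock. We know of no earlier converse, even without jumps.

The stability criteria for existence of limit cycles in [1], [7]–[10] assume attraction or contraction. The converse theorem in [11] starts from an exponentially stable periodic orbit. Uniform stability without attraction classically yields only almost periodic motion [12, Ch. V].

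For rotations, changes of clock lead to the cohomological equation, whose dependence on smoothness is classical [13]. The closest obstruction we know is Halász's discrepancy bound [14], put in Wasserstein form by Graham [15]. It shows that no sequence approximates Lebesgue measure on an interval or circle with error $O(1/N)$ uniformly over 1-Lipschitz test functions. Here the invariant set and its measure are unknown and may be singular. We therefore use the eigenvalue argument for bounded remainder sets [16], [17], applied to a continuum of sets at once.

### C. Contributions

All results use Assumption 3.1, which consists of the main assumption of [1] and completeness of solutions.

- If every solution jumps and $g$ is $C^1$, then $\delta$S for some $C^1$ clock is equivalent to Zhukovskii stability of all solutions starting off the jump set (Theorem 3.5).
- Let $p$ be a nonwandering point that is not an equilibrium, and suppose that $p$ is interior or that the state space is locally connected. Stability of the solution from $p$ for a nonmeager set of $C^r$ clocks, $1\le r\le\infty$, forces an attracting topological torus once jumps are glued (Theorem 4.3). **For $r=1$, it forces an asymptotically stable limit cycle** (Theorem 5.1). Corollary 5.2 is the global version.
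- If the data are $C^2$ and such a point $p$ is interior, stability for all $C^1$ clocks is equivalent to $p$ lying on a cycle with multipliers in the open unit disc (Theorem 6.1).
- For every modulus of continuity, some planar system with continuous $g$ and no periodic solution is $\delta$S for all clocks whose gradients have that modulus (Theorem 7.2).

### D. Organization and Notation

Section II gives examples and Section III the basic properties. Sections IV–VI treat necessary conditions, existence, and multipliers. Section VII addresses sharpness. Four classical theorems are stated in the Appendix.

Solutions are understood as in [2]. The $\omega$-limit set of $\phi$ is $\Omega(\phi)$, and $|x|_A$ is the distance from $x$ to $A$. For $1\le r\le\infty$, $\mathcal C^r$ is the space of real functions on $\mathbb R^n$ with bounded continuous derivatives of orders $0$ through $r$, with the usual norms $\|\cdot\|_k$ for finite $k\le r$. The $C^r$ clocks form the open subset $\mathcal C^r_+=\{a:\inf a>0\}$, which is a Baire space. In particular, every neighborhood of $a\equiv1$ is nonmeager.

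## II. Motivational Examples

**Example 2.1.** The congestion control model of [1], with the parameters used there, has flow $\dot x_1=x_2-1$, $\dot x_2=1$ for $x_1\le1$. It jumps by $x_2^+=x_2/4$ when $x_1=1$ and $x_2\ge1$. The quantity
$$\zeta=\big((x_2-1)^2+2(1-x_1)\big)^{1/2}$$
is constant during flows. On the invariant region $\{x_1\le 1,\ 1/2\le\zeta\le3/4\}$, jumps give $\zeta^+=(3-\zeta)/4$. The cycle $\zeta=3/5$ is globally asymptotically stable in this region and has multiplier $-1/4$. By Corollary 6.2, the restricted system is $\delta$S for every clock.

**Example 2.2.** On the annulus $1\le|x|\le2$ in $\mathbb C$, let $\dot x=x$. On the outer circle, let
$$g(2e^{2\pi i\theta})=e^{2\pi i\gamma(\theta)},$$
where $\gamma$ is a circle homeomorphism. If $\gamma$ is an irrational rotation, the system is $\delta$S and has no periodic solution. By Corollary 5.2, clocks arbitrarily $C^1$-close to $1$ destroy $\delta$S. For the golden mean rotation, no clock with Hölder gradient does so (Example 7.1).

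## III. Definitions and Basic Properties

### A. Hybrid Systems

**Assumption 3.1.** There are a $C^1$ function $h:\mathbb R^n\to\mathbb R$ and a compact set $M$ such that, with $Z:=M\cap C$ and $X:=M\cap D$:

1. $C=\{h\ge0\}$ and $D=\{h=0,\ L_fh\le0\}$;
2. $f$ is $C^1$ near $Z$, and $g$ is continuous on $X$;
3. $L_fh<0$ on $X$, and $g(X)\cap X=\emptyset$;
4. every maximal solution of $\mathcal H:=(Z,f,X,g)$ is complete.

This assumption is in force throughout. The system $\mathcal H_a$ is also restricted to $M$, and it satisfies the same assumption. We allow $X=\emptyset$.

Let $\Phi$ be the flow of a compactly supported $C^1$ field equal to $f$ near $Z$. Define
$$T(x):=\inf\{t\ge0:\Phi_t(x)\in X\}\in[0,\infty],\qquad x\in Z.$$
The solution $\phi_x$ from $x$ is unique: it flows in $Z$ until time $T(x)$ and then jumps.

The function $T$ is lower semicontinuous because $X$ is closed. It is upper semicontinuous because $h(\Phi_t(x))<0$ for $t$ slightly larger than a finite $T(x)$. Since $g(X)\subset Z\setminus X$, we have $T_0:=\inf_{g(X)}T>0$.

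Consequently, the $j$th jump time $t_j(x)\in[0,\infty]$ is continuous in $x$. So is the state $\xi_j(x)$ just before that jump, where defined. Solutions therefore depend continuously on $x$ over compact hybrid time intervals, and $\omega$-limit sets are forward invariant. The Poincaré map is $P:=\xi_1\circ g$.

A *limit cycle* is the range of a nonconstant solution satisfying $\phi(t+T^*,j+J)=\phi(t,j)$, with $T^*>0$ minimal. The number $J$ of jumps per period may be zero.

Following [18], identify each $x\in X$ with $g(x)$. The resulting equivalence relation is closed, so the quotient $Q$ is compact and metrizable. Fix a metric on $Q$ and write $[x]$ for the class of $x$. By continuous dependence,
$$\psi_t[x]:=[\phi_x(t,j)]$$
is a continuous semiflow. We regard $Z_0:=Z\setminus(X\cup g(X))$ as an open subset of both $Z$ and $Q$.

For continuous $b$, let $S_tb([x])$ be the integral of $b$ along $\phi_x$ over the flow time $[0,t]$. The semiflow $\psi^a$ of $\mathcal H_a$ is determined by
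$$\psi^a_{S_ta(z)}(z)=\psi_t(z). \tag{2}$$

### B. Stability Notions

**Definition 3.2.** Two solutions are *$\varepsilon$-close* if, for each $(t,j)$ in the domain of either one, there is $(s,j)$ in the domain of the other such that $|t-s|\le\varepsilon$ and the corresponding states differ by at most $\varepsilon$.

A point $x\in Z$ is *graphically stable* (GS) if, for every $\varepsilon>0$, the solutions $\phi_x$ and $\phi_y$ are $\varepsilon$-close for all $y\in Z$ near $x$.

The solution $\phi_x$ is *Zhukovskii stable* if, for every $\varepsilon>0$ and all $y\in Z$ near $x$, some homeomorphism $\tau$ of $[0,\infty)$ satisfies $(\tau(t),j)\in\operatorname{dom}\phi_y$ and $|\phi_x(t,j)-\phi_y(\tau(t),j)|\le\varepsilon$ on $\operatorname{dom}\phi_x$.

By compactness, $\mathcal H$ is $\delta$S in the sense of [1], [3] exactly when every point of $Z$ is GS. Without jumps, GS is Lyapunov stability of the solution.

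We call $z\in Q$ *stable* if, for every $\varepsilon>0$, some neighborhood $V$ of $z$ satisfies $\operatorname{diam}\psi_t(V)\le\varepsilon$ for all $t\ge0$. By continuity, a point whose orbit accumulates at a stable point is stable. A GS point of $Z_0$ is stable, because $x\mapsto[x]$ and $\psi|_{[0,1]\times Q}$ are uniformly continuous.

**Definition 3.3.** A point $p\in Z$ is *nonwandering* if $\phi_{y_i}(s_i,j_i)\to p$ for some $y_i\to p$ and $s_i\to\infty$. It is *regular* if $f(p)\neq0$ and either $p$ is interior to $Z$ or $Z$ is locally connected.

Neither property depends on the clock. Every $\omega$-limit point is nonwandering.

**Lemma 3.4.**

1. *If $\Omega(\phi_x)$ contains a GS point, then $x$ is GS.*
2. *If $T<\infty$ on $Z$, then $x$ is GS if and only if*
$$\sup_j\big(|t_j(y)-t_j(x)|+|\xi_j(y)-\xi_j(x)|\big)\to0\quad\text{as }y\to x.$$

*Proof.* 1) Let $p$ be the GS point. Take an open neighborhood of $p$ whose solutions are $\varepsilon$-close to $\phi_p$. The solution $\phi_x$ enters it. Solutions starting near $x$ stay close to $\phi_x$ until then, and enter at nearly the same time with the same jump count. From then on, both are $\varepsilon$-close to the corresponding translates of $\phi_p$.

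2) For $\varepsilon$-close solutions, the $j$th jump times differ by at most $\varepsilon$. The states before those jumps then differ by at most $(1+2\max_Z|f|)\varepsilon$. Conversely, compare corresponding flow intervals at equal fractions of their lengths. These lengths are bounded, so uniform continuity of $g$ and $\Phi$ gives closeness. ∎

### C. Zhukovskii Stability and a Single Clock

**Theorem 3.5.** *Suppose $T<\infty$ on $Z$ and $g$ is $C^1$ near $X$. The following are equivalent:*

1. *every solution from $Z\setminus X$ is Zhukovskii stable;*
2. *the iterates of $P$ are equicontinuous on $X$;*
3. *$\mathcal H_a$ is $\delta$S for some $a\in\mathcal C^1_+$.*

*Proof.* A Zhukovskii reparametrization sends jump times to jump times. Applying this at the points of $g(X)$ gives 1)⇒2). Matching flow intervals affinely gives 2)⇒1). Lemma 3.4 gives 3)⇒2).

Assume 2). Put $R:=T\circ g$ and $c:=\max_XR$. Take a smooth $\beta\ge0$ with support in $(0,T_0)$ and integral one. On $Z$, define
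$$a(x):=1+\beta(T(x))\,\big(c-R(\xi_1(x))\big)\ge1.$$
By the implicit function theorem, $T$ and $\xi_1$ are locally restrictions of $C^1$ maps. A partition of unity therefore extends $a$ to a $C^1$ clock.

For this clock, the flow interval starting at $g(x)$ lasts $R(x)+c-R(P(x))$. The jump times of $\mathcal H_a$ are thus
$$t_j^a(x)=t_1^a(x)+(j-1)c+R(\xi_1(x))-R(P^{j-1}\xi_1(x)).$$
They are equicontinuous in $x$, so Lemma 3.4 gives 3). ∎

## IV. Necessary Conditions

### A. A Uniform Bound on Timing Errors

**Lemma 4.1.** *For $1\le r\le\infty$, there is a residual set $\mathcal R_r\subset\mathcal C^r_+$ with the following property. If $a\in\mathcal R_r$, $z$ is stable for $\psi^a$, and $\varepsilon>0$, then there are neighborhoods $V$ of $z$ and $\mathcal U$ of $a$ such that*
$$\operatorname{diam}\psi_t^{a'}(V)\le\varepsilon\qquad\forall a'\in\mathcal U,\ t\ge0.$$

*Proof.* For $V$ in a countable base of $Q$ and integers $m\ge1$, consider
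$$\{a:\operatorname{diam}\psi^a_t(V)\le1/m\ \text{ for all }t\ge0\}.$$
This set is closed, since $\psi^a_t(z)$ is continuous in $a$ by (2). Its boundary is therefore nowhere dense. Let $\mathcal R_r$ be the complement of the union of these boundaries. ∎

The compact set $M_\infty:=\{x\in Z:T(x)=\infty\}$ also satisfies Assumption 3.1, with no jumps. We shrink $\mathcal R_r$, keeping it residual, so that Lemma 4.1 holds for that restriction too. Every nonmeager set of clocks meets $\mathcal R_r$.

Now let $p$ be a regular nonwandering point that is GS for $\mathcal H_a$, where $a\in\mathcal R_r$. Replacing $f$ by $f/a$, and each clock $a'$ by $a'/a$, we may assume $a\equiv1$.

Since $p$ is nonwandering and GS, it lies in $\Omega:=\Omega(\phi_p)$. Hence $\Omega$ is the closure of the range of $\phi_p$. Choose a point $q$ on this solution as follows.

- If $T(p)=\infty$, then GS implies that $M_\infty$ is a neighborhood of $p$ in $Z$. Replace $M$ by $M_\infty$ and put $q:=p$.
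- If $T(p)<\infty$, then $\phi_p$ never enters the closed invariant set $M_\infty$, because $p\in\Omega$. Take $q$ on its first nondegenerate flow interval, with $0<T(q)<T_0$. If $p$ is interior to $Z$, so is $q$.

In both cases $q\in Z_0\cap\Omega(\phi_q)$, $f(q)\ne0$, and $q$ has arbitrarily small connected neighborhoods in $Z$. By Lemma 3.4, $q$ is GS, and hence stable.

**Lemma 4.2.** *There are arbitrarily small open neighborhoods $V$ of $q$, each with constants $L,c$ and a finite $k\le r$, such that every orbit from $V$ returns to $V$ at some time in $[1,L]$, and*
$$|S_tb(y)-S_tb(q)|\le c\|b\|_k\qquad\forall y\in V,\ t\ge0,\ b\in\mathcal C^r. \tag{3}$$

*Proof.* Take relatively open balls $B_1,B_2\subset Z$ about $q$, with $\overline{B_1}\subset B_2\subset Z_0$, such that $\langle f(x),f(q)\rangle\ge|f(q)|^2/2$ on $B_2$. Then there is $\ell$ such that no orbit stays in $B_2$ throughout a time interval longer than $\ell$.

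Choose $\varepsilon$ so that points of $Q$ within $\varepsilon$ of $B_1$ lie in $B_2$. Lemma 4.1 gives an arbitrarily small $V\subset B_1$, a finite $k\le r$, and $\eta\in(0,1)$ such that its diameter bound holds for all clocks $1+b$ with $\|b\|_k\le\eta$.

Fix such a $b$, a point $y\in V$, and a time $t$ with $\psi_tq\in B_1$. For $\lambda\in[0,1]$, define $s(\lambda)$ by
$$s(\lambda)+\lambda S_{s(\lambda)}b(y)=t+\lambda S_tb(q).$$
The function $s$ is continuous, and $s(0)=t$. By (2), the states $\psi_{s(\lambda)}y$ and $\psi_tq$ are reached simultaneously under the clock $1+\lambda b$. Hence $\psi_{s(\lambda)}y\in B_2$ for every $\lambda$.

The orbit of $y$ thus stays in $B_2$ between the times $t$ and $s(1)$, which gives $|s(1)-t|\le\ell$. The equation at $\lambda=1$ now yields $|S_tb(y)-S_tb(q)|\le2\ell$. By homogeneity, for every $b\in\mathcal C^r$,
$$|S_tb(y)-S_tb(q)|\le(2\ell/\eta)\|b\|_k\quad\text{whenever }\psi_tq\in B_1. \tag{4}$$

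Next take a smooth $b\ge0$ with $b(q)>0$ that vanishes on $Z\setminus V$. Since $q$ is recurrent, $S_tb(q)\to\infty$. Choose $L>1$ with $\psi_Lq\in B_1$ and
$$S_Lb(q)>(2\ell/\eta)\|b\|_k+\|b\|_0.$$
By (4), $S_Lb(y)>\|b\|_0$ for every $y\in V$. So the orbit of $y$ meets $V$ during $[1,L]$.

In particular, every $t$ is within $L$ of a time to which (4) applies. This gives (3) with $c=2\ell/\eta+2L$. ∎

### B. Attraction and the Shape of the Limit Set

**Theorem 4.3.** *Let $1\le r\le\infty$. Suppose a regular nonwandering point $p$ is GS for $\mathcal H_a$ for some $a\in\mathcal R_r$. Then $\Omega=\Omega(\phi_p)$ contains $p$ and is locally asymptotically stable. On $K:=[\Omega]$, the semiflow $\psi^a$ is topologically conjugate to a minimal linear flow on a torus.*

*Proof.* Use the normalization above.

*Minimality.* The orbit of $q$ is dense in $K$ and visits each $V$ of Lemma 4.2 with bounded gaps. Passing to limits, every orbit in $K$ visits $\overline V$ with bounded gaps. Thus every orbit in $K$ accumulates at $q$, and $K$ is minimal. Every point of $K$ is stable, and every point of $\Omega$ is GS.

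If $M$ was replaced by $M_\infty$, then $q=p$, so the points of $\Omega$ are GS for the original system too. Hence $M_\infty$ is a neighborhood of $\Omega$ in the original $Z$, and the replacement loses nothing.

*Attraction.* Fix one $V$. By compactness, $K$ has a compact neighborhood $W$ whose orbits enter $V$ within a bounded time. After increasing $c$,
$$|S_tb(y)-S_tb(q)|\le c\|b\|_k\qquad\forall y\in W,\ t\ge0,\ b\in\mathcal C^r. \tag{5}$$
Take $b\in\mathcal C^\infty$, nonnegative and vanishing exactly on $\Omega$. Since $S_tb(q)=0$, the integral of $b$ along $\phi_x$ is finite whenever $[x]\in W$. Each such solution therefore accumulates at $\Omega$.

The compact forward invariant set $\Omega$ is stable, because its points are GS. So these solutions converge to $\Omega$.

*Group structure.* This step is classical for almost periodic motions [12]. All points of $W$ are stable, so the maps $\psi_t$ are equicontinuous on $W$. Choose $s_i\to\infty$ with $\psi_{s_i}q\to q$. Along a subsequence, $\psi_{s_i}$ converges uniformly on $W$ to a continuous map $\kappa:W\to K$. This map fixes the orbit of $q$ pointwise, so it is a retraction onto $K$.

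The uniform closure of $\{\psi_t|_K:t\ge0\}$ is a compact connected commutative semigroup. A limit point of $\psi_{s_i-t}$ inverts $\psi_t$, and compactness then shows that the closure is a group. Evaluation at $q$ maps it onto $K$, injectively by commutativity and density of the orbit. Thus $K$ is a compact connected abelian group, and the flow is translation along a dense one-parameter subgroup.

If $N$ is a small connected neighborhood of $q$ in $Z$, then $\kappa(N)\supset N\cap K$ is a small connected neighborhood of $q$ in $K$. By homogeneity, $K$ is locally connected. It is finite-dimensional because it embeds locally in $\mathbb R^n$. Theorem A.1 shows that it is a torus. ∎

## V. Existence of Hybrid Limit Cycles

For $C^1$ clocks, estimate (5) controls the integer-valued counts of crossings of a section. This forces the torus to be a circle.

**Theorem 5.1.** *Let $p$ be a regular nonwandering point. Suppose $p$ is GS for $\mathcal H_a$ for a nonmeager set of $C^1$ clocks $a$, or just for one $a\in\mathcal R_1$. Then $p$ lies on a locally asymptotically stable limit cycle $\mathcal O$ of $\mathcal H$. Moreover, on some neighborhood $N$ of $\mathcal O$ in $Z$,*
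$$\sup_{x\in N}\int_0^\infty|\phi_x(t,j(t))|_{\mathcal O}\,dt<\infty, \tag{6}$$
*where $j(t)$ is the jump count at time $t$.*

*Proof.* Keep the notation of Section IV, with $r=1$. By mollification, (5) holds for bounded Lipschitz $b$, with the norm $\|b\|_0+\operatorname{Lip}b$.

*Step 1: counting crossings.* Let $\Sigma$ be the open disc of radius $2v_0$ centered at $q$ and orthogonal to $f(q)$. For small $u_0,v_0$, the map $(u,\sigma)\mapsto\Phi_u(\sigma)$ is a $C^1$ diffeomorphism from $(-2u_0,2u_0)\times\Sigma$ onto an open set $U$ disjoint from $X\cup g(X)$. Put $\rho(\Phi_u(\sigma)):=|\sigma-q|$. For $0<v<v_0$ and $z\in K$, define
$$N_t(v,z):=\#\{s\in(0,t]:\psi_sz\in\Sigma,\ \rho(\psi_sz)\le v\}.$$

Fix a smooth $\beta\ge0$ supported in $[-u_0,u_0]$ with integral one. For measurable $w$ with $|w|\le1$, set
$$b_w(\Phi_u(\sigma)):=\beta(u)\int_{|\sigma-q|}^{v_0}w(v)\,dv\qquad\text{when }|\sigma-q|\le v_0,$$
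and set $b_w=0$ elsewhere. The Lipschitz norms of these functions are bounded independently of $w$.

No jump begins or ends in $U$. Hence every passage through $U$ during $[0,t]$, except possibly the first and the last, traverses a whole line of the flow box. Therefore
$$\Big|S_tb_w(z)-\int_0^{v_0}w(v)N_t(v,z)\,dv\Big|\le2v_0.$$
Given $z,z'\in K$ and $t$, take $w=\operatorname{sign}(N_t(\cdot,z)-N_t(\cdot,z'))$. Then (5) gives a constant $c_1$ such that
$$\int_0^{v_0}|N_t(v,z)-N_t(v,z')|\,dv\le c_1\qquad\forall z,z'\in K,\ t\ge0. \tag{7}$$

*Step 2: crossing frequencies give eigenvalues.* Let $\mu$ be an invariant probability measure on $K$. Define
$$F(v):=\int N_1(v,z)\,d\mu(z),\qquad E_m(v,z):=N_m(v,z)-mF(v),\quad m=0,1,\dots$$
The function $F$ is finite and nondecreasing. Averaging (7) over $z'$ and then over $z$ gives $\|E_m\|_{L^1(dv\times\mu)}\le c_1$.

We have $E_{m+1}=E_1+E_m\circ\psi_1$, where $\psi_1$ acts on $z$. The functions $G_m:=m^{-1}\sum_{i=0}^{m-1}E_i$ are therefore bounded in $L^1$ and satisfy
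$$G_m-G_m\circ\psi_1=E_1-E_m/m.$$
Pass to a subsequence along which $E_m/m\to0$ almost everywhere. By Theorem A.2, the Cesàro means of a further subsequence of $G_m$ converge almost everywhere to a finite function $G$. Since $\psi_1$ preserves $\mu$,
$$G-G\circ\psi_1=N_1-F\quad\text{almost everywhere}.$$
As $N_1$ is integer-valued, for almost every $v$ we obtain
$$e^{2\pi iG(v,\psi_1z)}=e^{2\pi iF(v)}\,e^{2\pi iG(v,z)}\quad\text{for $\mu$-almost every }z.$$

So $e^{2\pi iF(v)}$ is an eigenvalue of the isometry of $L^2(\mu)$ induced by $\psi_1$. Eigenfunctions with distinct eigenvalues are orthogonal, and $L^2(\mu)$ is separable. Hence $F$ takes only countably many values outside a null set. Its level sets are points or intervals. It follows that **$F$ is constant near almost every $v\in(0,v_0)$**.

*Step 3: the orbit closes.* Suppose $F(v')=F(v'')$ with $v'<v''$. By invariance of $\mu$, almost every orbit in $K$ never crosses $\Sigma$ at a positive time with $v'<\rho<v''$.

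If $K$ met the open set $\{x\in U:v'<\rho(x)<v''\}$, minimality would make every orbit in $K$ enter that set at arbitrarily large times. Every orbit would then make such a crossing. So $K$ misses this set. By Step 2, $\rho(K\cap U)\cap(0,v_0)$ is Lebesgue null.

By Theorem 4.3, $q$ has a connected neighborhood $K'\subset U$ in $K$. The set $\rho(K')$ is an interval containing $0$, so it equals $\{0\}$. The orbit of $q$ returns to $K'$ at arbitrarily large times. It then runs along the central line of $U$ and passes through $q$ again.

Thus $\phi_q$ is periodic, and its range $\mathcal O$ equals $\Omega$. Theorem 4.3 gives $p\in\mathcal O$ and asymptotic stability. Finally, (6) follows from (5) with $b=\min\{|\cdot|_{\mathcal O},\operatorname{diam}Z\}$. These conclusions persist on returning to the original clock. ∎

**Corollary 5.2.** *Suppose $Z$ is connected and locally connected, and $X\neq\emptyset$. Suppose $\mathcal H_a$ is $\delta$S for a nonmeager set of $C^1$ clocks, for instance for all clocks $C^1$-close to $1$. Then $\mathcal H$ has a globally asymptotically stable hybrid limit cycle with exactly one jump per period.*

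*Proof.* Fix $a\in\mathcal R_1$ for which $\mathcal H_a$ is $\delta$S. The total number of jumps of $\phi_x$ is locally constant in $x$, and hence constant. For $x\in X$, it equals one plus the number for $g(x)$, so it is infinite. Thus $T<\infty$ and $f\neq0$ on $Z$.

Theorem 5.1, applied to any $\omega$-limit point, gives a locally asymptotically stable cycle $\mathcal O$ with $J\ge1$ jumps per period. Its basin is open. The basin is also closed: by $\delta$S, a solution starting in its closure comes arbitrarily near $\mathcal O$. So the basin is $Z$.

The $J$ points of $\mathcal O\cap X$ are asymptotically stable fixed points of $P^J$. Their basins are disjoint open sets covering $X$. Since $X=\xi_1(Z)$ is connected, $J=1$. ∎

## VI. Necessary and Sufficient Conditions for Stability under All Clocks

Suppose $f,h$ are $C^2$ near $Z$ and $g$ is $C^2$ near $X$. If a cycle meets the interior of $Z$, choose an interior point of $Z$ inside one of its flow intervals, and a small transversal disc $\Sigma$ there. Following solutions for one revolution defines a $C^2$ return map $\Gamma$. The *multipliers* are the eigenvalues of $D\Gamma$ at its fixed point.

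**Theorem 6.1.** *Suppose the data are $C^2$. Let $p$ be a nonwandering interior point of $Z$ with $f(p)\ne0$. The following are equivalent:*

1. *$p$ is GS for every $C^1$ clock;*
2. *$p$ is GS for a nonmeager set of $C^1$ clocks;*
3. *$p$ lies on a limit cycle whose multipliers lie in the open unit disc.*

*Proof.* The implication 1)⇒2) is immediate. In the other two implications, use coordinates on $\Sigma$ in which the fixed point of $\Gamma$ is $0$.

3)⇒1) is the Andronov–Witt argument. We have $|\Gamma^m(y)|\le c\theta^m|y|$ with $\theta<1$. For any clock, the duration of a revolution is a $C^1$ function of $y$. So the $m$th return times from $y$ and from $0$ differ by $O(|y|)$, uniformly in $m$. Nearby points off $\Sigma$ reach $\Sigma$ near $0$ after one revolution. Continuous dependence over a single revolution now shows that the fixed point is GS. By Lemma 3.4, so is $p$.

2)⇒3). Theorem 5.1 gives the cycle $\mathcal O$. Near $0$, it coincides with one flow line. Hence $|\Phi_u(y)|_{\mathcal O}\ge c'|y|$ for some $c'>0$, all small $y\in\Sigma$, and all $u$ in a fixed short interval. By asymptotic stability and (6), iterates from a small disc stay near $0$, converge to $0$ uniformly, and satisfy
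$$\sum_{m\ge0}|\Gamma^m(y)|\le c_2. \tag{8}$$

Split $A:=D\Gamma(0)$ as $A_c\oplus A_s$ on $E^c\oplus E^s$, where $A_c$ carries the eigenvalues of modulus at least one. Suppose $E^c\ne\{0\}$. Choose norms and $0<\theta_1<\theta_2<1$ such that
$$|A_sv_s|\le\theta_1|v_s|,\qquad |A_cv_c|\ge\theta_2|v_c|.$$
On a small ball in the maximum norm, $\Gamma-A$ has Lipschitz constant at most $(\theta_2-\theta_1)/2$. There, nonzero differences of points and nonzero tangent vectors in the cone $|v_s|\le|v_c|$ remain nonzero and in that cone.

Let $B$ be a small ball in $E^c$, and let $F_m$ be the projection of $\Gamma^m|_B$ onto $E^c$. By the cone property, $F_m$ is injective, and $D\Gamma^m(y)E^c$ is the graph of a linear map of norm at most one. Since $\Gamma$ is $C^2$,
$$DF_{m+1}(y)=\big(A_c+O(|\Gamma^m(y)|)\big)DF_m(y).$$
Now $|\det A_c|\ge1$. For $B$ small enough, (8) therefore gives
$$|\det DF_m(y)|\ge\prod_{i<m}\big(1-c_3|\Gamma^i(y)|\big)\ge e^{-2c_2c_3}.$$
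The volume of $F_m(B)$ is thus bounded away from zero. This contradicts uniform convergence to $0$. ∎

**Corollary 6.2.** *Suppose the data are $C^2$, $Z$ is connected and locally connected, $X\ne\emptyset$, and every maximal solution meets the interior of $Z$. Then $\mathcal H_a$ is $\delta$S for every $C^1$ clock if and only if $\mathcal H$ has a globally asymptotically stable limit cycle with multipliers in the open unit disc.*

*Proof.* Necessity follows from Corollary 5.2 and Theorem 6.1. Conversely, every $\omega$-limit set equals the cycle. For each clock, the cycle contains a GS point by Theorem 6.1, so Lemma 3.4 applies. ∎

**Corollary 6.3.** *Let $f$ be a $C^2$ vector field on $\mathbb R^n$. Let $p$ be a nonwandering point with bounded forward orbit and $f(p)\ne0$. The solution of $\dot x=f(x)/a(x)$ from $p$ is Lyapunov stable for every $C^1$ clock $a$ if and only if it is periodic with all nontrivial multipliers in the open unit disc.*

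*Proof.* Under either condition, the forward orbit of a small ball about $p$ is bounded. Take its closure as $M$, put $h\equiv1$, and apply Theorem 6.1. ∎

## VII. Sharpness of the Conditions

### A. Regularity of the Clocks

In Example 2.2, the flow interval at angle $\theta$ lasts
$$R_a(\theta)=\int_1^2a(se^{2\pi i\theta})\,\frac{ds}{s}.$$
Suppose $\gamma(H(\theta))=H(\theta+\alpha)$ for a circle homeomorphism $H$ and an irrational $\alpha$. By Lemma 3.4, $\mathcal H_a$ is $\delta$S whenever
$$R_a(H(\theta))=\text{const}+u(\theta+\alpha)-u(\theta) \tag{9}$$
has a continuous solution $u$.

**Example 7.1.** Let $H$ be the identity and $\alpha$ the golden mean, so that $f$ and $g$ are linear. Suppose $\nabla a$ is Hölder with exponent $\vartheta>0$. Over the block $2^l\le|m|<2^{l+1}$, the classical estimates are
$$\sum|\widehat R_a(m)|^2=O(4^{-l(1+\vartheta)}),\qquad\sum|e^{2\pi im\alpha}-1|^{-2}=O(4^l).$$
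The second holds because, modulo one, the points $m\alpha$ are at distance at least $c2^{-l}$ from each other and from $0$. By Cauchy–Schwarz, the Fourier series solving (9) converges absolutely. So the system is $\delta$S for every such clock.

With a continuous jump map, the Hölder modulus can be replaced by any other.

**Theorem 7.2.** *Let $\omega$ be a modulus of continuity. There is a homeomorphism $\gamma$ such that Example 2.2 has no periodic solution and is $\delta$S for every clock whose gradient has modulus of continuity $O(\omega)$.*

*Proof.* Enlarging $\omega$ on $[0,1]$, we may assume it is concave and strictly increasing. Each relevant $R_a$ is then a multiple of a member of
$$\mathcal F:=\{R\in C^1(\mathbb R/\mathbb Z):|R'|\le1,\ R'\text{ has modulus }\omega\}.$$
Fix an irrational $\alpha$ and put
$$\|u\|_*:=\sup_{\theta,m}\Big|\sum_{i=0}^{m-1}u(\theta+i\alpha)-m\int u\Big|.$$
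By Theorem A.3, it suffices to find $H$ with $\|R\circ H\|_*<\infty$ for all $R\in\mathcal F$.

Let $\theta_i:=\{i\alpha\}$, where braces denote the fractional part. Hecke's identity
$$1_{[0,\theta_l)}(\theta)-\theta_l=\{\theta-l\alpha\}-\{\theta\}$$
expresses each Birkhoff sum of the left side as a difference of two sums of length $l$. Thus $\|\cdot\|_*$ is finite on right-continuous step functions with jumps at finitely many $\theta_i$. If $l$ is a convergent denominator of $\alpha$, Theorem A.4 gives $\|1_{[0,\theta_l)}\|_*\le4$.

*One splitting step.* Let $\nu$ be a probability measure on $\{\theta_1,\dots,\theta_I\}$, and put $H_\nu(\theta):=\nu([0,\theta])$. Let $\Delta_i$ be the jump of $R\circ H_\nu$ at $\theta_i$. Then $\sum\Delta_i=0$ and $\sum|\Delta_i|\le1$. Write $m(\nu)$ for the largest atom, and set
$$\chi(\nu):=\sup_{R\in\mathcal F}\max_i|\Delta_1+\dots+\Delta_i|.$$

Given $L$, choose convergent denominators $l_1<\dots<l_L$ with gaps larger than $I$. Take the numbers $y_k:=\theta_{l_k}$ so small that the intervals $[\theta_i,\theta_i+\max_k y_k]$, $i\le I$, are disjoint subsets of $(0,1)$. Form $\nu'$ by dividing the mass at each $\theta_i$ equally among the points $\theta_i+y_k=\theta_{i+l_k}$.

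By the mean value theorem, the jumps of $R\circ H_{\nu'}$ are $\Delta_i/L+e_{ik}$, with $\sum|e_{ik}|\le\omega(m(\nu))$. With $G:=L^{-1}\sum_k1_{[0,y_k)}$, we have
$$R\circ H_\nu-R\circ H_{\nu'}=\sum_i\Delta_iG(\cdot-\theta_i)+\sum_{i,k}e_{ik}1_{[\theta_i,\theta_i+y_k)}.$$
The first sum equals $u-u(\cdot-\alpha)$, where $u=\sum_i(\Delta_1+\dots+\Delta_i)G(\cdot-\theta_i)$. Disjointness gives $|u|\le\chi(\nu)$. Hence
$$\|R\circ H_\nu-R\circ H_{\nu'}\|_*\le2\chi(\nu)+4\omega(m(\nu)). \tag{10}$$
The indices $i+l_k$ form separate blocks, one for each $k$. The terms $\Delta_i/L$ sum to zero on each block, so
$$\chi(\nu')\le1/L+\omega(m(\nu)),\qquad m(\nu')\le1/L. \tag{11}$$

*Iteration.* Start with $\nu_1=\delta_{\theta_1}$. At stage $s$, split with $L_s$ satisfying $1/L_s+\omega(2/L_s)\le2^{-s}$. Then put
$$\nu_{s+1}:=(1-\varepsilon_s)\nu_s'+\varepsilon_s\delta_{\theta_s}.$$
Choose $0<\varepsilon_s\le1/L_s$ so small that this last modification changes $\chi$, and changes $R\circ H_{\nu_s'}$ in $\|\cdot\|_*$, by at most $2^{-s}$ for all $R\in\mathcal F$. This is possible because the step functions involved lie in a fixed finite-dimensional space and $|R'|\le1$. By (10) and (11), the differences $\|R\circ H_{\nu_{s+1}}-R\circ H_{\nu_s}\|_*$ are summable.

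The measure $\nu_{s+1}$ has all atoms smaller than $3/L_s$ and charges the open $1/s$-neighborhood of $\theta_s$. Both conditions are weakly open. Each later step can be made arbitrarily small in the weak topology. We may therefore arrange that $\nu_s$ converges to a measure $\nu$ satisfying all these conditions.

The limit is nonatomic and has full support. So $H:=H_\nu$ is a circle homeomorphism, and $H_{\nu_s}\to H$ pointwise. Since $\|\cdot\|_*$ is lower semicontinuous under bounded pointwise convergence, $\|R\circ H\|_*<\infty$. ∎

### B. The State Space and the Jump Map

In the next two examples $Z=[0,1]\times Y$. The first coordinate is a timer, reset from $1$ to $0$. The second coordinate $y$ changes only at jumps. For any $C^1$ clock, the duration of a full flow interval is a Lipschitz function $R(y)$.

**Example 7.3.** Let $Y$ be the middle-thirds Cantor set, coded by binary sequences. Let each jump add one to the first digit, with carry. There is no periodic solution.

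Conditional expectations for the uniform product measure give $R=\text{const}+\sum_lR_l$, where $R_l$ depends on the first $l$ digits, has mean zero, and is $O(3^{-l})$. These digits run through all their values every $2^l$ jumps. The Birkhoff sums of $R_l$ are therefore $O((2/3)^l)$, and those of $R$ are equicontinuous. So the system is $\delta$S for every clock. The topological condition in Definition 3.3 cannot be dropped from Theorem 5.1.

**Example 7.4.** Let $Y=[-1/4,1/4]$ and $y^+=y(1-|y|^{1/2})$. Each jump increases $|y|^{-1/2}$ by at least $1/2$, so $\sum_j|y_j|=O(|y_0|^{1/2})$. By Lemma 3.4, the points of the cycle $y=0$ are GS for every clock. Yet its multiplier is $1$. Thus Theorem 6.1 fails for $C^1$ jump maps.

## VIII. Conclusion

Changes of clock separate the two stability notions of [1]. When all solutions jump and the jump map is $C^1$, Zhukovskii stability off the jump set is $\delta$S for a suitable clock. At a regular nonwandering point, stability for a nonmeager set of $C^1$ clocks forces periodicity and attraction, although neither is assumed. Smoother clocks force an attracting topological torus. We have not characterized which tori remain stable for all smooth clocks.

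## Appendix

**Theorem A.1** (Pontryagin [19]). *A compact, metrizable, connected, locally connected, finite-dimensional abelian group is isomorphic to a torus.*

**Theorem A.2** (Komlós [20]). *A bounded sequence in $L^1$ of a finite measure space has a subsequence whose Cesàro means converge almost everywhere to an integrable function.*

**Theorem A.3** (Gottschalk–Hedlund [21]). *Let $\sigma$ be a minimal homeomorphism of a compact metric space. A continuous function with uniformly bounded Birkhoff sums equals $u\circ\sigma-u$ for some continuous $u$.*

**Theorem A.4** (Denjoy–Koksma; see [13]). *If $l$ is a convergent denominator of an irrational $\alpha$ and $u$ has bounded variation on the circle, then $\big|\sum_{i=0}^{l-1}u(\theta+i\alpha)-l\int u\big|\le\operatorname{Var}u$ for every $\theta$.*
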